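# k-node-disjoint hop-constrained survivable networks in minor-closed classes: a connectivity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**
Given a graph with nonnegative edge weights, a set of pairs of nodes, and integers $k$ and $L$, the $k$-node-disjoint hop-constrained network design problem asks for a minimum weight subgraph in which every pair is joined by $k$ node-disjoint paths with at most $L$ edges. We show that, for fixed $L\ge 3$, the problem changes character at a precise value of $k$. On planar graphs it is APX-complete for $k\le 2$ and has a polynomial time approximation scheme for $k\ge 3$. On series-parallel graphs its polytope has an extended formulation of polynomial size if and only if $k\ge 3$. More generally, in a proper minor-closed class, there is an approximation scheme for every fixed $k$ such that some $K_{k,m}$ is excluded. For all other $k$ the problem is APX-complete, provided the class is closed under series-parallel extensions. We also prove that, for fixed $L$ and in every class of bounded expansion, passing from one pair to arbitrarily many increases integrality gaps and approximation ratios by at most a constant factor, independent of $k$. The hop bound and the connectivity requirement are always met exactly.

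**Keywords** k-node-disjoint hop-constrained paths · Survivable network · Planar graph · Excluded minor · Extended formulation · Approximation scheme

## 1 Introduction

A survivable network offers several disjoint paths between the nodes that must communicate. Backup paths are only useful if they are short, so it is usual to bound their number of edges, or hops.

Let $G=(V,E)$ be a simple undirected graph with weights $c(e)\in\mathbb Z_+$. Let $D$ be a set of pairs of distinct nodes, called *demands*, and let $k,L\ge1$ be integers. A *route* for a demand $\{s,t\}$ is a set of $k$ $st$-paths of length at most $L$, no two of which share an inner node. A *solution* is an edge set that contains a route for every demand. The *$k$-node-disjoint hop-constrained network design problem* ($k$NDHP) is to find a solution of minimum weight.

Diarrassouba, Mahjoub, Mahjoub and Yaman [14] made a polyhedral and computational study of this problem, mainly for $k\ge3$. They recall that related problems seem to become easier as $k$ grows, but their experiments do not settle whether this is so for the $k$NDHP. They also ask for tighter formulations, and for a study of the polytope on series-parallel graphs. This paper addresses these three questions for sparse graphs.

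### 1.1 Polyhedral results

Huygens and Mahjoub [24] formulate the problem for $k=2$ and $L=4$. Diarrassouba et al. [13] study the polytope for $k=2$ and $L\le3$, and [14] treats general $k$. Bendali et al. [4] describe the polytope of the edge-disjoint version for $L=3$ and one demand. That description, like the sufficient facet conditions for cut and path-cut inequalities in [14], concerns a single demand. It does not tell how strong the inequalities remain when many demands share edges.

### 1.2 Approximation in general graphs

For one demand and $k$ part of the input, the problem is polynomial for $L\le3$ and APX-hard for $L=4$ [6]. For $L\ge5$, even feasibility is NP-hard [5]. With many demands, the case $k=1$, $L=2$ already contains set cover. Haeupler et al. [21] and Chekuri and Jain [10] obtain polylogarithmic guarantees for related problems by allowing the hop bound to be exceeded.

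### 1.3 Approximation in sparse graphs

Recent work on planar graphs [11, 22, 23] deals with general edge lengths and Steiner-type connectivity, and trades cost against violation of the length bound. Dragan et al. [16] give an approximation scheme for spanners in apex-minor-free graphs with bounded weights, where in effect $k=1$ and the demands are the edges of $G$. Dawar et al. [12] and Dvořák [18] extend Baker's technique [1] to unweighted monotone first-order minimization in minor-closed classes. These theorems do not cover the $k$NDHP: the weights are arbitrary, $k$ may be large, and the demands may form any graph, however sparse $G$ is.

### 1.4 Results

For a proper minor-closed class $\mathcal C$, let $\kappa=\kappa(\mathcal C)$ be the least integer $\kappa\ge0$ such that $K_{\kappa+1,m}\notin\mathcal C$ for some $m$. We say that $\mathcal C$ is *closed under series-parallel extensions* if adding a new node adjacent to both ends of an edge never leads out of $\mathcal C$. An *apex graph* is one that becomes planar after the deletion of a node. PTAS stands for polynomial time approximation scheme.

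**Theorem 1** *Fix a proper minor-closed class $\mathcal C$ and an integer $L$. Consider the $k$NDHP on graphs of $\mathcal C$, with arbitrary demands and nonnegative weights.*

1. *For every fixed $k>\kappa$, there is a PTAS.*
2. *If $\mathcal C$ excludes an apex graph, there is a PTAS even when $k>\kappa$ is part of the input. For each fixed $\varepsilon>0$ there is then a linear relaxation of polynomial size with gap at most $1+\varepsilon$. If $\mathcal C$ has bounded treewidth and $k>\kappa$, the problem is polynomial and its polytope has an extended formulation of polynomial size.*
3. *For every $k\le\kappa$, there is a constant-factor approximation algorithm. If moreover $L\ge3$ and $\mathcal C$ is closed under series-parallel extensions, then the problem is at least as hard to approximate as vertex cover, and for every $\varepsilon>0$ no linear relaxation of polynomial size has gap at most $2-\varepsilon$ on all instances.*

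Table 1 lists the main special cases. All four classes are closed under series-parallel extensions.

**Table 1** The $k$NDHP for fixed $L\ge3$

| Class | $\kappa$ | $k\le\kappa$ | $k>\kappa$ |
|---|---|---|---|
| Series-parallel | 2 | APX-complete | Polynomial, exact compact formulation |
| Treewidth at most $w$, $w\ge2$ | $w$ | APX-complete | Polynomial, exact compact formulation |
| Planar, or on a fixed surface | 2 | APX-complete | PTAS, with $k$ in the input |
| No $K_h$ minor, $h\ge4$ | $h-2$ | APX-complete | PTAS for each fixed $k$ |

The constant factor in part 3 comes from a more general result. Classes of bounded expansion include all proper minor-closed classes and all classes of bounded degree.

**Theorem 2** *For every class $\mathcal C$ of bounded expansion and every $L$, there is a constant $\gamma$, independent of $k$, such that the following hold on graphs of $\mathcal C$.*

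1. *If for each $d\in D$ the polytope $Q_d$ is a relaxation of the problem with the single demand $d$, with gap at most $\alpha$, then $\bigcap_{d\in D}Q_d$ has gap at most $\gamma\alpha$.*
2. *A polynomial $\alpha$-approximation algorithm for one demand yields a polynomial $\gamma\alpha$-approximation algorithm for arbitrary demands.*

We now fix the notation. We put $n=|V|$ and assume that the instance is feasible, that is, $E$ is a solution. The incidence vector of $F\subseteq E$ is $x^F$, and $P(G,D)$ is the convex hull of the incidence vectors of the solutions. A *relaxation* is a polytope $Q$ with $P(G,D)\subseteq Q\subseteq[0,1]^E$, possibly given by an extended formulation. Its *size* is the number of inequalities in that formulation. It has *gap at most $\alpha$* if, for all nonnegative weights $c$, the optimum is at most $\alpha\min_{x\in Q}cx$. We identify paths and routes with their edge sets when convenient. The graph $G+D$ is obtained from $G$ by adding the demands as edges.

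Section 2 gives two combinatorial lemmas. Section 3 studies the polytope on graphs of bounded treewidth, and Section 4 gives the approximation schemes. Theorem 2 is proved in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 2 Representative families and fans

The first lemma is due to Monien [27]. We recall its short proof.

**Lemma 1** *Let $\mathcal F$ be a finite family of sets of size at most $p$, and let $q\ge0$. There is a subfamily of at most $(p+1)^q$ members, called representatives, such that whenever a set $Y$ with $|Y|\le q$ is disjoint from some member of $\mathcal F$, it is disjoint from some representative. For fixed $p$ and $q$, the subfamily can be found in polynomial time.*

*Proof* If $\mathcal F\neq\emptyset$, select any $X\in\mathcal F$. If $q>0$, also select, for each $z\in X$, representatives with parameter $q-1$ for the members that avoid $z$. If $Y$ meets $X$ in $z$, the recursive call for $z$ supplies a member that avoids both $z$ and $Y\setminus\{z\}$. At most $1+p(p+1)^{q-1}\le(p+1)^q$ members are selected. □

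Let $B\subseteq V$ and $v\notin B$. A *$j$-fan* from $v$ to $B$ consists of $j$ paths of length at most $L$ from $v$ to $B$, which share only $v$ and have no inner node in $B$. The next lemma is the source of the threshold.

**Lemma 2** *For all $j,m,L,b$ there is a number $\varphi$ such that, if $G$ has no $K_{j,m}$ minor and $|B|\le b$, then at most $\varphi$ nodes have a $j$-fan to $B$.*

*Proof* Put $p=jL$, $r=p+m\binom{b+p}{j}$ and $\varphi=p\cdot p!\,r^p$. Suppose that more than $\varphi$ nodes $v$ have a $j$-fan. Choose one fan for each, and let $X_v$ be the set of its nodes outside $B$. Then $v\in X_v$ and $|X_v|\le p$, so there are more than $p!\,r^p$ distinct sets $X_v$. By the sunflower lemma [20], there are $r$ nodes $v$ whose sets $X_v$ pairwise intersect in the same set $K$.

Discard the at most $p$ of these nodes that lie in $K$. For each remaining $v$, stop every path of its fan at the first node of $K\cup B$. The $j$ stopping nodes are distinct. The nodes that precede them form a connected subset of $X_v\setminus K$, and these subsets are pairwise disjoint. Since $|K\cup B|\le b+p$, some $m$ of the nodes $v$ have the same stopping nodes. Contracting their connected sets gives a $K_{j,m}$ minor, a contradiction. □

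In Sections 3 and 4, the class $\mathcal C$ and the bound $L$ are fixed. We apply Lemma 2 with $j=\kappa+1$ and an $m$ such that $K_{j,m}\notin\mathcal C$, and we write $\varphi(b)$ for the resulting bound. It applies to $k$-fans for every $k>\kappa$ and does not depend on $k$.

For $S\subseteq V$, an *$S$-link* is a path of length between $1$ and $L$ that has both ends in $S$ and no inner node in $S$. A *linkage* is a set of $S$-links, no two of which share an inner node.

## 3 The kNDHP polytope on graphs of bounded treewidth

### 3.1 The demand graph

Above the threshold, feasibility alone forces the demands to follow the structure of $G$.

**Lemma 3** *If $G\in\mathcal C$ has treewidth at most $w$, $k>\kappa$ and the instance is feasible, then $G+D$ has treewidth at most $w+\varphi(w+1)$.*

*Proof* Take a tree decomposition of $G$ with tree $T$ and bags $B_a$ of size at most $w+1$. For each demand $\{s,t\}$ whose ends share no bag, take the shortest path of $T$ from the bags containing $s$ to the bags containing $t$, and add $s$ to all bags along it. This gives a tree decomposition of $G+D$.

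Suppose that $s$ is added to $B_a$, where $s\notin B_a$, and let $a'$ precede $a$ on the path. In the original decomposition, $B_a\cap B_{a'}$ contains neither $s$ nor $t$, and it separates them in $G$. Hence each path of a route for $\{s,t\}$ has an inner node in $B_a$, and $s$ has a $k$-fan to $B_a$. By Lemma 2, each bag gains at most $\varphi(w+1)$ nodes. □

### 3.2 Profiles

Assume now that $G+D$ has treewidth at most a constant $w$. The integer $k\le n$ is arbitrary. Compute a tree decomposition of $G+D$ [7]. By duplicating bags, we may assume the following.

- Every vertex of $T$ has degree 1 or 3.
- Each edge of $G$ is assigned to a leaf whose bag contains its ends, and each leaf receives at most one edge.
- Each demand is assigned to an edge $ab$ of $T$ such that $S_{ab}=B_a\cap B_b$ contains its ends.

Let $E_{ab}$ be the set of edges of $G$ assigned to leaves on the side of $a$ in $T-ab$.

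A *pattern* on a set $S$ is a triple $(X,M,j)$ with the following properties.

- $X\subseteq S$ is a set of at most two nodes, called *poles*.
- $M$ is a multiset of pairs $(\{p,q\},\ell)$, where $p,q\in S$ are distinct, $\{p,q\}\ne X$ and $1\le\ell\le L$. Each node of $S\setminus X$ occurs in at most two members of $M$.
- $0\le j\le n$, and $j=0$ unless $|X|=2$.

A linkage of $S$-links *realizes* the pattern if it consists of one $pq$-link of length $\ell$ for each member $(\{p,q\},\ell)$ of $M$, together with $j$ links between the poles.

The *profile* $\pi_{ab}(F)$ of an edge set $F$ is the set of patterns on $S_{ab}$ realized within $F\cap E_{ab}$. Every member of $M$ contains a node that is not a pole, so $|M|\le2(w+1)$. Hence the number of pairs $(X,M)$ is at most a constant $g=g(w,L)$. A profile is closed under decreasing $j$. Call any set of patterns with this closure property a *candidate*. There are at most $(n+2)^g$ candidates on each set $S_{ab}$.

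**Lemma 4** *There are polynomial time rules, independent of $F$, that*

1. *compute $\pi_{ab}(F)$ from $\pi_{b'a}(F)$ and $\pi_{b''a}(F)$, when $a$ has the three neighbors $b,b',b''$;*
2. *decide from $\pi_{ab}(F)$ and $\pi_{ba}(F)$ whether $F$ contains a route for a demand $\{s,t\}\subseteq S_{ab}$.*

*Proof* Let $(X,M,j)$ be a pattern on $S_{ab}$. Let $(X',M',j')$ and $(X'',M'',j'')$ be patterns on $S_{b'a}$ and $S_{b''a}$, with $X'=X\cap S_{b'a}$ and $X''=X\cap S_{b''a}$. View the members of $M'$ and $M''$ as the edges, with lengths, of a multigraph on $B_a$. Say that the two patterns *compose to* $(X,M,j)$ if these edges can be partitioned into paths such that

- the inner nodes of the paths lie in $B_a\setminus S_{ab}$, and no two paths share one;
- one path has the ends and the length prescribed by each member of $M$;
- the other paths number $j-j'-j''$, join the two poles and have length at most $L$.

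The multigraph has bounded size, so this is easy to test. We claim that $(X,M,j)\in\pi_{ab}(F)$ if and only if some patterns of $\pi_{b'a}(F)$ and $\pi_{b''a}(F)$ compose to it.

Take a linkage in $F\cap E_{ab}$ that realizes $(X,M,j)$, and cut its links at their nodes in $B_a$. A node incident with both $E_{b'a}$ and $E_{b''a}$ lies in $B_a$. So each piece is an $S_{b'a}$-link in $E_{b'a}$ or an $S_{b''a}$-link in $E_{b''a}$. A node that is not a pole is an end of at most two pieces, and a piece that joins two poles is an entire link. The pieces on the two sides therefore realize patterns that compose to $(X,M,j)$.

Conversely, take realizations of two such patterns. An inner node of a link on the side of $b'$ occurs only in bags on that side, and likewise for $b''$. Thus the two realizations have no common edge and meet only in ends of links. Concatenating their links according to the partition realizes $(X,M,j)$. This proves part 1.

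For part 2, cut a route at its nodes in $S_{ab}$. The pieces in $E_{ab}$ and in $E_{ba}$ realize two patterns with poles $s,t$. By the same argument, a route exists if and only if two such patterns compose to the pattern $(\{s,t\},\emptyset,k)$ on $\{s,t\}$, with $S_{ab}$ in the role of $B_a$. □

### 3.3 The extended formulation

We record profiles in both directions along each edge of $T$, as Chalermsook et al. [9] do for rooted problems without hop bounds. The passage from a dynamic program to a linear program is standard [26].

**Theorem 3** *Fix $w$ and $L$. If $G+D$ has treewidth at most $w$, then an extended formulation of $P(G,D)$ can be constructed, and the $k$NDHP can be solved, in polynomial time, with $k$ part of the input.*

*Proof* A *label* at a vertex $a$ of $T$ gives a candidate to both orientations of each edge of $T$ at $a$. If $a$ is a leaf that holds an edge $e$ of $G$, the label also says whether $e$ is chosen. The label is *legal* if the following hold.

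- If $a$ has degree 3, each outgoing candidate is obtained from the other two incoming ones by rule 1 of Lemma 4.
- If $a$ is a leaf, the outgoing candidate is the profile of the chosen edge, or of the empty set if no edge is chosen.
- Every demand assigned to an edge at $a$ passes the test of rule 2.

There are polynomially many labels. Consider legal labels, one for each vertex, that agree on every edge of $T$, and let $F$ be the set of chosen edges. By induction on the size of the side of $a$, the candidate on $ab$ is $\pi_{ab}(F)$. Hence $F$ is a solution. Conversely, the profiles of any solution give such a labeling. A cheapest labeling is found by dynamic programming on $T$.

Introduce a variable $y_{a,\lambda}\ge0$ for each legal label $\lambda$ at $a$. Write $\lambda|_{ab}$ for the pair of candidates that $\lambda$ gives to $ab$ and $ba$. Impose

$$\sum_\lambda y_{a,\lambda}=1\quad\text{for every vertex } a, \tag{1}$$

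$$\sum_{\lambda:\ \lambda|_{ab}=\mu}y_{a,\lambda}=\sum_{\lambda:\ \lambda|_{ab}=\mu}y_{b,\lambda}\quad\text{for every edge } ab \text{ and every pair } \mu, \tag{2}$$

$$x(e)=\sum_{\lambda\text{ chooses }e}y_{a,\lambda}\quad\text{for every } e\in E, \text{ where } a \text{ holds } e. \tag{3}$$

Every solution gives a feasible point. Conversely, let $(x,y)$ be feasible. Root $T$ and draw the label of the root according to $y$. Then draw the label of each child according to $y$, conditioned on agreeing with its parent. By (2), the label at each vertex $a$ has distribution $y_{a,\cdot}$. We obtain a random solution whose expected incidence vector is $x$, so $x\in P(G,D)$. □

Lemma 3 and Theorem 3 prove the last assertion of Theorem 1(2).

## 4 Approximation schemes for the kNDHP with k > κ

A *layering* of a graph is an integer function $\lambda$ on its nodes such that $|\lambda(u)-\lambda(v)|\le1$ for every edge $uv$.

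### 4.1 Classes that exclude an apex graph

Suppose that $\mathcal C$ excludes an apex graph. Let $\lambda(v)$ be the distance of $v$ from a root chosen in its component. Eppstein [19] showed that any $r$ consecutive layers then induce a graph whose treewidth is bounded in terms of $r$ and $\mathcal C$.

Put $h=\lceil2L/\varepsilon\rceil$, and call one end of each demand its *anchor*. For an interval $J$ of $h$ consecutive integers, let $D_J$ be the set of demands whose anchor has its layer in $J$. Let $G_J$ be the graph induced by the layers at distance at most $L$ from $J$. Define

$$Q_\varepsilon=\{x\in[0,1]^E:\ x|_{E(G_J)}\in P(G_J,D_J)\ \text{ for all } J \text{ with } D_J\neq\emptyset\}. \tag{4}$$

**Theorem 4** *Fix $L$, $\varepsilon>0$ and a minor-closed class $\mathcal C$ that excludes an apex graph. For $G\in\mathcal C$ and $k>\kappa$, the polytope $Q_\varepsilon$ is a relaxation of polynomial size. In polynomial time, with $k$ part of the input, one can find a solution of weight at most $(1+\varepsilon)\min_{x\in Q_\varepsilon}cx$.*

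*Proof* Every route for a demand of $D_J$ lies in $G_J$. Hence each instance $(G_J,D_J)$ is feasible and $P(G,D)\subseteq Q_\varepsilon$. By Lemma 3, $G_J+D_J$ has bounded treewidth. Theorem 3 therefore gives a formulation of polynomial size and an optimal solution $F_J$ for each of the at most $hn$ relevant intervals.

There are $h$ ways to partition $\mathbb Z$ into intervals of $h$ consecutive integers. For each of them, the union of the corresponding sets $F_J$ is a solution. An edge lies in $G_J$ for at most $h+2L$ intervals $J$. So, for every $x\in Q_\varepsilon$, the weights of these $h$ solutions add up to at most

$$\sum_J c(F_J)\le\sum_J\ \sum_{e\in E(G_J)}c(e)x(e)\le(h+2L)\,cx .$$

The cheapest one has weight at most $(1+\varepsilon)cx$. □

This completes the proof of Theorem 1(2).

### 4.2 Arbitrary proper minor-closed classes

We use Dvořák's *Baker game*. It is played on a graph, with a given sequence $r_1,r_2,\dots$ of positive integers. In round $i$, Destroyer either deletes a node or presents a layering $\lambda$ of the current graph $H$. In the second case, the opponent picks an interval $I$ of at most $r_i$ consecutive integers, and play continues on $H[\lambda^{-1}(I)]$. The game ends when the graph is empty.

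**Theorem 5** [18, Section 2] *For every proper minor-closed class $\mathcal C$ and every computable sequence $(r_i)$, there are an integer $\tau$ and a polynomial time strategy with which Destroyer ends the game within $\tau$ rounds on every graph of $\mathcal C$.*

The deleted nodes cause two difficulties. A demand may use them to connect distant layers, and a path between two of them may run far from both ends of its demand. Lemma 2 resolves the first difficulty and Lemma 1 the second.

**Theorem 6** *For every proper minor-closed class $\mathcal C$ and all fixed $L$ and $k>\kappa$, the $k$NDHP has a PTAS on $\mathcal C$.*

*Proof* Fix a rational $0<\varepsilon\le1$ and put

$$h_i=\lceil4L\,2^i/\varepsilon\rceil,\qquad r_i=h_i+4L,\qquad \rho_i=\prod_{j\ge i}(1+\varepsilon2^{-j}).$$

Then $\rho_1\le e^\varepsilon\le1+2\varepsilon$. Let Destroyer follow the strategy of Theorem 5 on $G$. We prove the following claim by downward induction on $i\le\tau+1$.

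*Claim.* For every constant $\eta$ there is a polynomial algorithm with the following specification. It receives a position $H$ reached after $i-1$ rounds, a feasible instance $(G',D',c')$ on a subgraph $G'$ of $G$, and a set $A$ of at most $\eta$ nodes such that $G'-A$ is a subgraph of $H$. It returns a solution of weight at most $\rho_i$ times the optimum.

The theorem is the case $i=1$, $A=\emptyset$. Since $k$ and $L$ are fixed, we can test by enumeration whether an edge set contains a route.

If $H$ is empty, then $G'$ has at most $\eta$ nodes and we use exhaustive search. This covers $i=\tau+1$. If Destroyer deletes a node, we add it to $A$ and apply the induction hypothesis. Suppose then that Destroyer presents a layering $\lambda$.

*Distant demands.* Call a demand *distant* if its ends lie outside $A$ and are at distance more than $L$ in $G'-A$. Each path of a route for such a demand has an inner node in $A$, so both ends have a $k$-fan to $A$. Let $A'$ consist of $A$ and the ends of all distant demands. By Lemma 2, $|A'|\le\eta+\varphi(\eta)$.

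For each demand that is not contained in $A'$, choose an end outside $A'$ as its anchor. If both ends are outside $A'$, their layers differ by at most $L$.

*The structure of an optimal solution.* Let $F^*$ be optimal. For each pair of nodes of $A'$ and each $\ell\le L$, consider the $A'$-links of length $\ell$ in $F^*$ that join this pair. Apply Lemma 1 to their sets of inner nodes, with $q=kL+1$. Let $F_0^*\subseteq F^*$ be the union of all the representative links. Its size is at most a constant $\eta'$.

Take a route in $F^*$ for any demand, and cut its paths at the nodes of $A'$. The pieces with both ends in $A'$ are $A'$-links. We replace them one at a time by representatives with the same ends and length. At each step, let $Y$ consist of the nodes of the current route other than the inner nodes of the link being replaced. Then $|Y|\le q$, and the inner nodes of that link avoid $Y$. So the inner nodes of some representative avoid $Y$ too, and the replacement gives a route again.

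Every other piece starts at an end of the demand that lies outside $A'$. Each of its edges has an end outside $A'$, and its nodes outside $A'$ are within $L$ layers of that end of the demand. We have shown:

(∗) Every demand has a route in $F^*$ in which each edge outside $F_0^*$ has an end outside $A'$, and all such ends are within $2L$ layers of the anchor. A demand contained in $A'$ has a route in $F_0^*$.

*The algorithm.* Try every set $F_0$ of at most $\eta'$ edges of $G'$ that contains a route for each demand contained in $A'$. For each of them, try all $h_i$ partitions of $\mathbb Z$ into intervals of $h_i$ consecutive integers.

Let $J$ be an interval of the partition that contains the layer of an anchor. Let $I$ be $J$ extended by $2L$ on each side, and let $U$ be the set of nodes of $G'-A'$ with layer in $I$. Form the following subinstance. Its graph $G_J$ has node set $U\cup A'\cup V(F_0)$. Its edges are those of $F_0$, with weight zero, and the other edges of $G'[U\cup A']$ that have an end in $U$, with their weights $c'$. Its demands are those anchored in $J$. If some subinstance is infeasible, discard the current choice.

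The set $A'\cup V(F_0)$ has bounded size, and deleting it from $G_J$ leaves a subgraph of $H[\lambda^{-1}(I)]$. As $|I|=r_i$, the latter graph is a position after round $i$. The induction hypothesis thus gives a $\rho_{i+1}$-approximate solution $F_J$. The set $F_0\cup\bigcup_JF_J$ is a solution for $D'$, and we return the cheapest set obtained. There are polynomially many recursive calls.

*The ratio.* Consider the choice $F_0=F_0^*$. By (∗), $F^*\cap E(G_J)$ is a solution of each subinstance. An edge outside $F_0^*$ lies in $G_J$ for at most $r_i$ intervals $J$, counted over all $h_i$ partitions. For some partition, the weight of the output is therefore at most

$$c'(F_0^*)+\rho_{i+1}\frac{r_i}{h_i}\,c'(F^*\setminus F_0^*)\le\rho_i\,c'(F^*).$$

This proves the claim. □

## 5 Constant-factor approximation for the kNDHP with arbitrary k

### 5.1 The general framework

Fix a linear order on $V$. Let $W_r(v)$ be the set of nodes $u$ such that some path of length at most $r$ from $v$ to $u$ has $u$ as its smallest node. In particular $v\in W_r(v)$. Walks may be used instead of paths in this definition, so

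$$u\in W_r(v),\ \ z\in W_{r'}(u)\ \Longrightarrow\ z\in W_{r+r'}(v). \tag{5}$$

For every class of bounded expansion and every $r$, each graph of the class has an order in which all the sets $W_r(v)$ have bounded size [29]. Such an order can be found in polynomial time [17]. The use of these orders for approximation goes back to Dvořák's work on domination [17].

We fix an order and a constant $\omega$ with $|W_{3L}(v)|\le\omega$ for all $v$. For a node $u$ and a demand $d=\{s,t\}$, put

$$Z_u=\{v:\ u\in W_L(v)\},\qquad S_d=W_{3L}(s)\cup W_{3L}(t).$$

Let $E_u$ be the set of edges that have an end $v$ with $u\in W_{2L}(v)$. Each edge belongs to at most $2\omega$ sets $E_u$, and $|S_d|\le2\omega$.

Numbers $\beta(u)\ge0$, $u\in V$, are called *budgets* for routes $R_d$, $d\in D$, if

$$c(R_d\cap E_u)\le\beta(u)\qquad\text{for all } d\in D \text{ and } u\in S_d. \tag{6}$$

We first show that routes with small budgets can be merged into a cheap solution, and then how to find such routes.

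### 5.2 Merging the routes

**Lemma 5** *From routes and budgets that satisfy (6), one can compute in polynomial time a solution of weight at most $\gamma_0\sum_u\beta(u)$, where*

$$\gamma_0=\omega+\omega L\,\big(L(\omega+1)\big)^{\omega L+2}.$$

*Proof* Name the ends of each demand $d=\{s,t\}$ so that $t<s$. A path of $R_d$ is *high* if it has inner nodes and all of them are larger than $s$. Otherwise it is *low*. On a low path other than the edge $st$, the first node smaller than $s$, counted from $s$, is an inner node and lies in $W_L(s)\setminus\{s\}$. As the paths are node-disjoint, $R_d$ has at most $\omega$ low paths, whatever the value of $k$.

*Heavy demands.* Call $d$ *heavy* if $R_d$ has a high path. In that case $t\in W_L(s)$, so each node is the larger end of at most $\omega$ heavy demands. For each heavy $d$ we buy $R_d\cap E_s$. By (6), this costs at most $\omega\sum_u\beta(u)$ in total. The inner nodes of a high path lie in $Z_s$, so all high paths have now been bought.

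*Pieces.* For every demand, cut each low path at its nodes in $W_{2L}(s)\cup\{t\}$. Call a resulting piece *private* if $d$ is heavy and the piece has an inner node $y\in Z_s$. We show that private pieces have been bought as well.

We have $y>s$. Follow the low path from $y$, in either direction, up to the first node $z\le s$. Such a node exists because both ends of the path are at most $s$. Combine this subpath with a path of length at most $L$ from $y$ to $s$ whose smallest node is $s$. This shows that $z\in W_{2L}(s)$, and that $s\in W_{2L}(v)$ for every node $v$ met before $z$. Those nodes $v$ are larger than $s$, so $z$ is an end of the piece. Hence every inner node $v$ of the piece satisfies $s\in W_{2L}(v)$, and the piece lies in $E_s$.

*Segments.* Let $v_0\dots v_\ell$ be a piece that is not private. Cut it again at each $v_i$ that is the smallest of $v_0,\dots,v_i$ or the smallest of $v_i,\dots,v_\ell$. Call the resulting subpaths *segments*. Their ends lie in $W_L(v_0)\cup W_L(v_\ell)$, and hence in $S_d$ by (5).

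If a segment has ends $p>q$, then all its inner nodes are larger than $p$. Thus $q\in W_L(p)$, and the segment lies in $E_p$. By (6), its weight is at most $\beta(p)$. The *type* of the segment consists of $p$, $q$ and its length. For each $p$ there are at most $\omega L$ types.

With a segment $\Sigma$ associate the set

$$X(\Sigma)=\{(v,1):\ v\text{ is an inner node of }\Sigma\}\ \cup\ \{(u,2):\ \Sigma\text{ has an inner node in }Z_u\}.$$

It has at most $(L-1)(\omega+1)$ elements. For each type, collect the segments of that type from all demands. Apply Lemma 1 to their sets $X(\Sigma)$, with parameter $\omega L+2$, and buy the representative segments. The total weight bought is now at most $\gamma_0\sum_u\beta(u)$.

*Feasibility.* Fix a demand $d$. We replace its segments one at a time by bought segments of the same type. When $\Sigma$ is to be replaced, let $Y$ consist of the pairs $(v,1)$, where $v$ lies on a current low path and is not an inner node of $\Sigma$. If $d$ is heavy, add $(s,2)$ to $Y$. Then $|Y|\le\omega(L-1)+3\le\omega L+2$. Also $X(\Sigma)\cap Y=\emptyset$, because $\Sigma$ does not belong to a private piece.

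Some bought segment $\Sigma'$ of the same type therefore has $X(\Sigma')\cap Y=\emptyset$. Its inner nodes avoid the rest of the low paths. If $d$ is heavy, they also avoid $Z_s$, and hence all high paths. Replacing $\Sigma$ by $\Sigma'$ thus gives a route again. At the end, the route uses only bought edges. □

### 5.3 Computing the budgets

The following procedure is in the spirit of the local-ratio method [2]. The vector $x$ is used only in its analysis.

**Lemma 6** *Let $\alpha\ge1$ and $x\in[0,1]^E$. Suppose that an oracle returns, for any demand and any nonnegative weights $c'$, a route of weight at most $\alpha\,c'x$. Then, without knowing $x$, one can find routes and budgets that satisfy (6) and*

$$\sum_u\beta(u)\le18\,\omega^3\alpha\,cx,$$

*in polynomial time and with polynomially many oracle calls.*

*Proof* First call the oracle with the weights $c$ for every demand. If all the routes returned have weight zero, take $\beta=0$. Otherwise $cx\ge1/\alpha$, since $c$ is integral.

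Start with $b(u)=1/(\alpha n)$ for all $u$, and treat the demands in turn. For the current demand $d$, call the oracle with the weights $c^d$ for which

$$c^d(R)=\sum_{u\in S_d}\frac{c(R\cap E_u)}{b(u)}\qquad\text{for all } R\subseteq E.$$

If the route returned has $c^d(R)\le2\omega\alpha$, accept it as $R_d$. Otherwise, add $\delta=\min_{u\in S_d}b(u)$ to $b(u)$ for every $u\in S_d$, and call the oracle again. The values $b(u)$ never decrease, so at the end $\beta=2\omega\alpha\,b$ satisfies (6).

Put $b^*(u)=\sum_{e\in E_u}c(e)x(e)$. Then $\sum_ub^*(u)\le2\omega\,cx$. If $b\ge b^*$ on $S_d$, then $c^dx\le|S_d|\le2\omega$ and the route is accepted. Hence, at every increase, some $u\in S_d$ has $b(u)<b^*(u)$. Since $\delta\le b(u)$, the new value of $b(u)$ is below $2b^*(u)$.

The potential $\sum_u\min\{b(u),2b^*(u)\}$ thus grows by at least $\delta$, while $\sum_ub(u)$ grows by at most $2\omega\delta$. The potential never exceeds $4\omega\,cx$. So at all times

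$$\sum_ub(u)\le1/\alpha+8\omega^2cx\le9\omega^2cx .$$

This gives the bound on $\beta$. Each increase doubles some $b(u)$, so there are at most $n\log_2(9\omega^2\alpha n\,c(E))$ increases. □

*Proof of Theorem 2* Put $\gamma=18\omega^3\gamma_0$ and combine Lemmas 5 and 6. For part 1, let $x$ minimize $cx$ over $\bigcap_dQ_d$, and let the oracle return a cheapest route. The bound extends from integral to real weights by scaling and continuity. For part 2, let $x$ be the incidence vector of an optimal solution, and use the given algorithm as the oracle. □

**Corollary 1** *Fix $L$ and a class $\mathcal C$ of bounded expansion. For every $k$, the relaxation $\bigcap_{d\in D}P(G,\{d\})$ has gap at most $\gamma$. The $k$NDHP on $\mathcal C$ has a polynomial $\gamma$-approximation algorithm in each of the following cases:*

1. *$k$ is fixed;*
2. *$L\le3$, and $k$ is part of the input;*
3. *$\mathcal C$ is minor-closed and excludes an apex graph, and $k$ is part of the input.*

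*Proof* The bound on the gap is Theorem 2(1) with $\alpha=1$. For the algorithms, it suffices to solve the problem with one demand exactly. In case 1 we enumerate the routes. Case 2 is immediate for $L\le2$ and is solved in [6] for $L=3$. In case 3, all routes for $\{s,t\}$ lie within distance $L$ of $s$. This ball has bounded treewidth [19], and adding the edge $st$ raises the treewidth by at most one, so Theorem 3 applies. □

## 6 Lower bounds

### 6.1 The case k ≤ κ

**Theorem 7** *Let $\mathcal C$ be a proper minor-closed class that is closed under series-parallel extensions, and let $1\le k\le\kappa$ and $L\ge3$. For every graph $H$ there are $G\in\mathcal C$, with $k+(L-1)|V(H)|$ nodes, and demands $D$ such that a face of $P(G,D)$ is affinely isomorphic to the vertex cover polytope of $H$. The construction preserves approximation ratios and gaps of relaxations.*

*Proof* Join every node of $H$ to $k$ new nodes $z_1,\dots,z_k$. The resulting complete bipartite graph is in $\mathcal C$, because $k\le\kappa$. For each $v\in V(H)$, add a path $\Pi_v$ of length $L-1$ from $v$ to $z_1$, with new inner nodes. This can be done by series-parallel extensions and edge deletions, so the graph $G$ obtained is in $\mathcal C$. Put $D=E(H)$.

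For $U\subseteq V(H)$, let $F_U$ consist of all edges of $G$ except the edges $vz_1$ with $v\notin U$. We claim that $F_U$ is a solution if and only if $U$ is a vertex cover of $H$.

Let $uv\in E(H)$. If $u\in U$, the paths $uz_iv$ for $i\ge2$, together with the edge $uz_1$ followed by $\Pi_v$, form a route. Conversely, the nodes $z_1,\dots,z_k$ separate $u$ from $v$, so each path of a route contains exactly one of them. If $u,v\notin U$, the path through $z_1$ must be $\Pi_u\cup\Pi_v$. Its length is $2L-2>L$, so there is no route. This proves the claim.

The required face is obtained by setting $x(e)=1$ for all edges other than the edges $vz_1$. Now give $vz_1$ the weight of $v$, and give all other edges weight zero. Every vertex cover $U$ gives the solution $F_U$ of the same weight. Every solution $F$ gives the vertex cover $\{v:\ vz_1\in F\}$ of the same weight. So approximation ratios are preserved. Likewise, any relaxation of $P(G,D)$ is a linear relaxation of vertex cover on $H$ in the sense of [3], with the same size and no larger gap. □

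Vertex cover is APX-hard, and NP-hard to approximate within $1.36$ [15]. A recent preprint [28] announces NP-hardness for every factor below 2. Bazzi et al. [3] prove unconditionally that, for infinitely many $N$, some $N$-node graph has no vertex cover relaxation of size $N^{o(\log N/\log\log N)}$ with gap better than $2-o(1)$. Together with Theorem 7 and Corollary 1, this proves Theorem 1(3).

### 6.2 Planar graphs with k > κ

The PTAS for planar graphs cannot be replaced by an exact polynomial algorithm unless P = NP. For every $L\ge2$, finding an $L$-spanner with the fewest edges in a planar graph is NP-hard [8, 25]. This is the case $k=1$, $D=E$, with unit weights.

For larger $k$, add in parallel to each edge $k-1$ new paths of length $L$ and weight zero. The graph stays planar, and a new path can only serve the demand formed by its own ends. The optimum is therefore unchanged.

### 6.3 The edge-disjoint version

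The threshold is specific to node-disjoint paths.

**Theorem 8** *If the paths are only required to be edge-disjoint, then for $L=4$ and every $k\ge1$ the problem on series-parallel graphs is at least as hard to approximate as vertex cover.*

*Proof* Given $H$, take one new node $z$. Join each $v\in V(H)$ to $z$ by an edge that carries the weight of $v$. Also join $v$ to $z$ by $k-1$ paths of length 2 and one path of length 3, all with new inner nodes and weight zero. Put $D=E(H)$.

Consider a demand $uv$. If $uz$ is chosen, we combine it with the path of length 3 to $v$, and we pair up the paths of length 2. If neither $uz$ nor $vz$ is chosen, all $k$ remaining paths at $u$ are needed, and the one of length 3 cannot be completed within four hops. So the chosen edges must correspond to a vertex cover, and every vertex cover suffices. □

## 7 Conclusion

For fixed $L\ge3$, higher connectivity makes the $k$NDHP easier on the classes of Table 1, and the change occurs exactly when some $K_{k,m}$ is excluded. On planar and series-parallel graphs it occurs between $k=2$ and $k=3$, the step taken from [13] to [14]. Below the threshold, a bounded number of nodes can carry an arbitrary demand graph. Above it, Lemma 2 rules this out. Theorem 2 shows in addition that, on classes of bounded expansion, a good relaxation for one demand remains good for any set of demands, up to a factor independent of $k$.

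The results have clear limits. The constants and the degrees of the polynomials grow quickly with $L$, so the algorithms are not practical as they stand. They also say nothing about the complete graphs used in the experiments of [14].

Three questions remain open. The first is the best approximation ratio on planar graphs for $k\le2$, as a function of $L$. The second is whether, for $L\le4$, Theorem 6 holds with $k$ in the input in every proper minor-closed class. The third is to classify the cases $k\le\kappa$ in classes that are not closed under series-parallel extensions, where some, such as forests with $k=1$, are polynomial.

## References

1. Baker BS (1994) Approximation algorithms for NP-complete problems on planar graphs. J ACM 41:153–180
2. Bar-Yehuda R, Even S (1985) A local-ratio theorem for approximating the weighted vertex cover problem. Ann Discret Math 25:27–45
3. Bazzi A, Fiorini S, Pokutta S, Svensson O (2019) No small linear program approximates vertex cover within a factor 2−ε. Math Oper Res 44:147–172
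4. Bendali F, Diarrassouba I, Mahjoub AR, Mailfert J (2010) The k edge-disjoint 3-hop-constrained paths polytope. Discret Optim 7:222–233
5. Bley A (2003) On the complexity of vertex-disjoint length-restricted path problems. Comput Complex 12:131–149
6. Bley A, Neto J (2010) Approximability of 3- and 4-hop bounded disjoint paths problems. In: IPCO 2010, pp 205–218
7. Bodlaender HL (1996) A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J Comput 25:1305–1317
8. Brandes U, Handke D (1998) NP-completeness results for minimum planar spanners. Discret Math Theor Comput Sci 3:1–10
9. Chalermsook P, Das S, Even G, Laekhanukit B, Vaz D (2018) Survivable network design for group connectivity in low-treewidth graphs. arXiv:1802.10403
10. Chekuri C, Jain R (2024) Approximation algorithms for hop constrained and buy-at-bulk network design via hop constrained oblivious routing. arXiv:2404.16725
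11. Chekuri C, Jain R (2026) Length-constrained network design in planar digraphs. arXiv:2607.25811
12. Dawar A, Grohe M, Kreutzer S, Schweikardt N (2006) Approximation schemes for first-order definable optimisation problems. In: LICS 2006, pp 411–420
13. Diarrassouba I, Kutucu H, Mahjoub AR (2016) Two node-disjoint hop-constrained survivable network design and polyhedra. Networks 67:316–337
14. Diarrassouba I, Mahjoub M, Mahjoub AR, Yaman H (2018) k-node-disjoint hop-constrained survivable networks: polyhedral analysis and branch and cut. Ann Telecommun 73:5–28
15. Dinur I, Safra S (2005) On the hardness of approximating minimum vertex cover. Ann Math 162:439–485
16. Dragan FF, Fomin FV, Golovach PA (2011) Approximation of minimum weight spanners for sparse graphs. Theor Comput Sci 412:846–852
17. Dvořák Z (2013) Constant-factor approximation of the domination number in sparse graphs. Eur J Comb 34:833–840
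18. Dvořák Z (2020) Baker game and polynomial-time approximation schemes. In: SODA 2020. arXiv:1901.01797
19. Eppstein D (2000) Diameter and treewidth in minor-closed graph families. Algorithmica 27:275–291
20. Erdős P, Rado R (1960) Intersection theorems for systems of sets. J Lond Math Soc 35:85–90
21. Haeupler B, Hershkowitz DE, Zuzic G (2021) Tree embeddings for hop-constrained network design. In: STOC 2021. arXiv:2011.06112
22. Hershkowitz DE, Huang RZ (2025) Planar length-constrained minimum spanning trees. arXiv:2510.09002
23. Hershkowitz DE, Huang RZ, Jain R, Korimilli M (2026) A little length slack goes a long way in planar length-constrained network design. arXiv:2611.17201
24. Huygens D, Mahjoub AR (2007) Integer programming formulations for the two 4-hop-constrained paths problem. Networks 49:135–144
25. Kobayashi Y (2018) NP-hardness and fixed-parameter tractability of the minimum spanner problem. Theor Comput Sci 746:88–97
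26. Martin RK, Rardin RL, Campbell BA (1990) Polyhedral characterization of discrete dynamic programming. Oper Res 38:127–138
27. Monien B (1985) How to find long paths efficiently. Ann Discret Math 25:239–254
28. OpenAI (2026) The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math
29. Zhu X (2009) Colouring graphs with bounded generalized colouring number. Discret Math 309:5562–5568
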